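# Mixing times of self-exciting threshold auto-regressive models in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theory for high-dimensional threshold auto-regressive (TAR) models assumes mixing and tail conditions whose constants stay fixed as the numbers of components and thresholds grow. The standard verification, by drift and minorization, gives constants that deteriorate exponentially with the dimension. We determine how fast these models actually mix. Consider a Gaussian TAR with $p$ components, $q$ linear self-exciting switching variables and transition matrices of norm at most $\rho$, and put $\tau=(1-\rho^2)^{-1}$. We show that the switching variables mix at a geometric rate that depends on neither $p$ nor the number of thresholds. The whole process mixes within $3\tau\log p+e^{Cq\tau}$ steps. Both terms are sharp up to the constants. In particular, a model in which one coefficient switches at two thresholds can need $e^{c\tau}$ steps, although every regime contracts towards the origin on the time scale $\tau$. For models with several lags and smooth non-Gaussian noise, we obtain mixing time $O(\log p)$ and dimension-free sub-Weibull tails under a condition of joint spectral radius type.

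**Keywords and phrases:** Threshold auto-regression, high-dimensional time series, β-mixing, Kalman filter, metastability.

## 1. Introduction

In a threshold auto-regressive (TAR) model [16, 17], a switching variable selects the transition matrices at each time. The model is self-exciting when this variable is computed from the past of the series. Zhang, Safikhani, Tank and Shojaie [19] studied TAR models in which the number $p$ of components and the number of thresholds both diverge, and each coefficient may have its own thresholds. As in other work on high-dimensional time series [18], their guarantees rest on β-mixing and sub-Weibull tails, with constants treated as fixed while the model grows. This raises a question about the model itself. How does the mixing time of a self-exciting TAR depend on the number of components, the number of thresholds, and the strength of contraction in the regimes?

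In fixed dimension, conditions for geometric ergodicity are well developed [2, 11, 4]. Lemma 10 of [19] is a result of this type, and Halder and Michailidis [9] also treat threshold models through dependence conditions with implicit constants. Naeem and Pajic [14] give an explicit minorization constant for state-dependent switching, but it is exponentially small in $p$. Couplings that avoid this loss [7, 3] require a Lipschitz regression function that contracts at large distances. Lovas, Rásonyi and Truquet [13] allow bounded perturbations of a contraction. A multivariate TAR generally meets neither requirement, because its regression function jumps by an unbounded amount along a hyperplane. Han and Wu [10] showed that the dimension affects β-mixing even for linear Gaussian models. To our knowledge, no bound that is sub-exponential in $p$ was available for general self-exciting TARs with contracting regimes.

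We answer the question for linear switching variables. Suppose that there are $q$ of them, that the noise is standard normal, and that all transition matrices have norm at most $\rho\in[1/2,1)$. With $\tau=(1-\rho^2)^{-1}$ and $p>q\lceil\tau\rceil$, the worst-case mixing time is
$$\Theta(\tau\log p)+\exp\{\Theta(q\tau)\}.$$
The dimension therefore causes only the additive delay already present in linear models, and the number of thresholds does not enter. Persistence, which costs a linear model a factor $\tau$, can cost a threshold model a factor $e^{c\tau}$. We also treat several lags, delays and non-Gaussian noise.

The main difficulty is that two copies of the process are typically at distance of order $\sqrt p$, and they approach each other only while their regimes agree. We therefore couple the conditional laws of the state given the past switching variables. These laws are Gaussian and follow a Kalman recursion, as in the theory of conditionally Gaussian sequences [12]. Our key step is a dimension-free pointwise minorization for the future path of the switching variables (Lemmas 6 and 7). We turn it into a rate with the weak Harris theorem of Hairer, Mattingly and Scheutzow [8]. The general strategy of coupling a few coordinates and letting the others contract comes from stochastic fluid dynamics [6].

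Section 2 defines the model. Section 3 describes the constructions behind the upper and lower bounds, and Section 4 states the results. Section 5 discusses them, and the proofs are in the Appendix.

## 2. Self-exciting TAR formulations

We consider the $\mathbb R^p$-valued process
$$x_t=\sum_{k=1}^K A^{(k)}(\zeta_t)x_{t-k}+\Sigma(\zeta_t)^{1/2}\epsilon_t,\qquad \zeta_t=(z_{t-1},\dots,z_{t-K}),\qquad z_t=W'x_t. \tag{1}$$
The $\epsilon_t$ are i.i.d., $W\in\mathbb R^{p\times q}$ has rank $q$, and $A^{(k)}$ and $\Sigma$ are Borel matrix-valued functions. An invertible linear change of $z_t$ lets us assume $W'W=I_q$.

If $q=1$ and the matrices are step functions of one lag of $z_t$, then (1) is the self-exciting case of model (2) in [19]. The thresholds may be shared or coefficient-specific, and their number and spacing are unrestricted. The stacked vector $X_t=(x_t',\dots,x_{t-K+1}')'$ is a Markov chain. We write $B(\zeta)$ for its companion matrix, and $A=A^{(1)}$ when $K=1$.

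For the stationary process, let $\beta_x(n)$ and $\beta_z(n)$ be the β-mixing coefficients of $\{x_t\}$ and $\{z_t\}$ (see Appendix 1). The mixing times are
$$t_x=\min\{n\ge1:\beta_x(n)\le 1/4\},\qquad t_z=\min\{n\ge1:\beta_z(n)\le 1/4\}.$$
Clearly $t_z\le t_x$.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\preceq$ for the semidefinite order. The standard normal density is $\varphi$. Constants $c,C>0$ are universal unless stated otherwise and may change between occurrences.

## 3. Two constructions for high-dimensional TARs

In this section $K=1$ and $\epsilon_t\sim N(0,I)$.

### 3.1. Reparametrization by the filter

For $s=(m,P)$, write $N(s)$ for the normal law with mean $m$ and covariance $P$. Let $\mathbb P_s$ be the law of the process with $x_0\sim N(s)$. Given $z_0=z$, the vector $x_0$ is normal with parameters
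$$m^+=m+G(z-W'm),\qquad P^+=P-GW'P,\qquad\text{where } G=PW(W'PW)^{-1}.$$
The next transition matrix is then known, so $x_1$ is conditionally normal with parameters
$$\Pi(s,z)=\big(A(z)m^+,\;A(z)P^+A(z)'+\Sigma(z)\big). \tag{2}$$
Put $s_0=s$ and $s_{t+1}=\Pi(s_t,z_t)$. By induction, given $z_0,\dots,z_{t-1}$, the process $(x_{t+i})_{i\ge0}$ has law $\mathbb P_{s_t}$. In particular, $s_t=(m_t,P_t)$ is a Markov chain. Only $q$-dimensional innovations enter $m_t$, so its typical size does not grow with $p$.

The density $f_s^k(\mathbf z)$ of $(z_0,\dots,z_{k-1})$ is the product of the $N(W'm_t,W'P_tW)$ densities at $z_t$. For a fixed path $\mathbf z$, define the *frozen model* as the linear Gaussian model with deterministic matrices $A_t=A(z_t)$ and $\Sigma_t=\Sigma(z_t)$. Its filter agrees with (2) along $\mathbf z$, so its observation density at the point $\mathbf z$ is also $f_s^k(\mathbf z)$. Pointwise inequalities between linear Gaussian likelihoods therefore carry over to the TAR.

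### 3.2. A slowly mixing TAR

Fix $\rho\in[1/2,1)$ and set
$$\tau=(1-\rho^2)^{-1},\quad k_0=\lceil\tau\rceil,\quad \sigma^2=\tau(1-\rho^{2k_0}),\quad \lambda=\{\varphi(1)\rho\sigma\sqrt{q\tau}\}^{-1}.$$
The model consists of $q$ delay lines $u^{(i,1)},\dots,u^{(i,k_0)}$ and one further component $y$:
$$\begin{aligned}
u^{(i,1)}_{t+1}&=\epsilon^{(i,1)}_{t+1},\qquad u^{(i,j)}_{t+1}=\rho u_t^{(i,j-1)}+\epsilon^{(i,j)}_{t+1}\quad(2\le j\le k_0),\\
y_{t+1}&=\rho^2y_t+\frac{\rho}{\sqrt{q\tau}}\sum_{i=1}^q u_t^{(i,k_0)}\,I(|z_{t,i}|>1)+\epsilon^{(0)}_{t+1},\\
z_{t,i}&=u_t^{(i,k_0)}/\sigma+\lambda y_t .
\end{aligned}\tag{3}$$
Any remaining components are pure noise. The rows of each transition matrix have disjoint supports, and $\rho^4+\rho^2/\tau=\rho^2$. Hence $\|A(z)\|\le\rho$ for all $z$.

The delay lines supply independent inputs of size $\sqrt\tau$. The thresholds preferentially admit inputs with the same sign as $y_t$, so that sign sustains itself. This is the mechanism of the feedback ratchets studied in statistical physics [15].

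## 4. Theoretical properties

The sharp results use the first assumption below. The extension uses the other two.

**Assumption B1.** *$K=1$, $\epsilon_t\sim N(0,I)$, and for all $z$ we have $\|A(z)\|\le\rho$ and $I\preceq\Sigma(z)\preceq\kappa I$, where $0<\rho<1$.*

**Assumption B2.** *$\Sigma\equiv I$, and $\epsilon_t$ has a density $e^{-U}$ with $\ell$-Lipschitz gradient $\nabla U$. For some $\gamma\in(0,2]$ and $K_\epsilon>0$, every unit vector $u$ satisfies $\mathbb E\exp(|u'\epsilon_t/K_\epsilon|^\gamma)\le2$.*

**Assumption B3.** *There are $M\ge1$ and $0<\rho<1$ such that $\|B(\zeta_n)\cdots B(\zeta_1)\|\le M\rho^n$ for all $n$ and all $\zeta_1,\dots,\zeta_n$.*

The norm condition in B1 is that of Lemma 10 in [19]. It cannot hold for a companion matrix with $K\ge2$, since such a matrix contains an identity block. Assumption B3 removes this restriction. For finitely many regimes it holds, with some $M$, whenever their joint spectral radius is below $\rho$. It holds with $M=\sqrt K\rho^{1-K}$ if $\sum_k\|A^{(k)}(\zeta)\|\le\rho^K$ for all $\zeta$. Assumption B2 allows dependent coordinates. It covers well-conditioned Gaussian noise and independent logistic coordinates, with constants free of $p$.

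Under B1, put $\tau=(1-\rho^2)^{-1}$, $\theta=\kappa\tau$, and
$$v_j=\frac12+\sum_{i=1}^j\rho^{-2i},\qquad \Lambda=\sum_{j\ge0}\log\Big(1+\frac{\theta}{v_j}\Big).$$

**Theorem 1.** *Under Assumption B1, the chain has a unique invariant law and converges to it in total variation from every initial law. There is a number $T\le Cq\theta\Lambda e^{q\Lambda}$ such that, for all $n\ge1$,*
$$\beta_z(n)\le2e^{-n/T},\qquad \beta_x(n)\le2\exp\Big(-\frac{n-3\theta\log p}{T}\Big).$$
*Moreover, $\Lambda\le\log(1+2\theta)+\pi^2\theta/6$. Consequently $t_z\le e^{Cq\theta}$ and $t_x\le3\theta\log p+e^{Cq\theta}$.*

If the regime sequence were fixed in advance, two trajectories with the same noise would approach each other at rate $\rho^n$. One might therefore expect a bound polynomial in $\tau$. The next theorem rules this out.

**Theorem 2.** *Let $\rho\in[1/2,1)$, $q\ge1$ and $p>q\lceil\tau\rceil$. Model (3) satisfies $t_x\ge t_z\ge ce^{cq\tau}$. Furthermore,*
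$$c\,(\tau\log p+e^{cq\tau})\le\sup t_x\le3\tau\log p+e^{Cq\tau},$$
*where the supremum is over all models with these $p,q,\rho$ that satisfy B1 with $\kappa=1$.*

For $q=1$, model (3) has at most two non-zero coefficients per row. Only one coefficient switches, by the amount $\rho/\sqrt\tau$. So the lower bound applies to sparse models, and two thresholds already produce the worst order of the exponent.

**Remark 1.** Some restriction on the switching variable is necessary. Take $\rho=1/2$ and $q=\lfloor(p-1)/2\rfloor$ in (3), and encode the $q$ indicators as the binary digits of one number. This gives a TAR with a single non-linear switching variable, transition matrices of norm at most $1/2$, and $t_x\ge ce^{cp}$. A norm condition alone therefore cannot give useful mixing constants in high dimensions.

**Theorem 3.** *Under Assumptions B2 and B3, the chain $X_t$ has a unique invariant law. There is a constant $C$, depending only on $(q,K,M,\rho,\ell,K_\epsilon,\gamma)$, such that the stationary process satisfies*
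$$\sup_{|u|=1}\|u'X_t\|_r\le Cr^{1/\gamma}\quad(r\ge2),\qquad \beta_x(n)\le\beta_X(n)\le2\exp\Big(-\frac{n}{C\log(2p)}\Big).$$

Thus the process inherits the tail exponent of its noise, whatever the thresholds. Theorem 3 supplies the tail and mixing bounds required in Assumption A2 of [19], with mixing constant of order $1/\log p$. By Theorem 2, this order cannot be improved. As an application, we bound the Gram matrices obtained by sorting the data along a switching variable.

**Corollary 4.** *In the setting of Theorem 3, let $w_t$ be a fixed coordinate of $\zeta_t$, and let $n\ge3$. With probability at least $1-3/n$,*
$$\max_{i,j}\sup_{r\in\mathbb R}\Big|\frac1n\sum_{t=1}^nX_{t-1,i}X_{t-1,j}I(w_t\le r)-\mathbb E\,X_{0,i}X_{0,j}I(w_1\le r)\Big|\le\frac{C\{\log(np)\}^{3/2+2/\gamma}}{\sqrt n}.$$

## 5. Discussion

With a fixed number of linear switching variables and a fixed stability margin, the mixing and tail assumptions used for high-dimensional TARs follow from the model, up to an unavoidable $\log p$. This holds with arbitrarily many thresholds. Persistent series need more care. Model (3) can keep one sign for $e^{c\tau}$ steps, so a long record may appear stationary while visiting only half of the invariant law.

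We have not identified the best constant in the exponent. For $\kappa=1$ and large $\tau$, Theorem 1 bounds it by $\pi^2/6+o(1)$. We also have not determined the worst case for $p$ much smaller than $q\tau$, or the sharp dependence on $\rho$ in Theorem 3.

## Appendix

**Notations.** Under B1, define
$$\mathcal S=\{(m,P):\tfrac12I\preceq P\preceq\theta I\},\qquad \mathcal S_1=\{(m,P)\in\mathcal S:P\succeq I\},\qquad o=(0,\tfrac12I).$$
Since $\rho^2\theta+\kappa=\theta$, the map (2) sends $\mathcal S$ into $\mathcal S_1$. Also $\rho^2\le1-1/\theta\le e^{-1/\theta}$. Let $F_s$ be the law of $(z_t)_{t\ge0}$ under $\mathbb P_s$, and put
$$D(s,\tilde s)=|m-\tilde m|+\|P-\tilde P\|^{1/2},\qquad H=4\sqrt{q\theta^3},\qquad h_v(m,P)=e^{-m'(P+vI)^{-1}m/2}.$$
Here $D$ is a metric, and $h_v$ is defined whenever $P+vI$ is positive definite. We repeatedly use that $P-P^+=\operatorname{Cov}(m^+)$ is positive semidefinite, with rank $q$ and norm at most $\theta$.

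### Appendix 1: Some definitions

We write $\|\mu-\nu\|_{TV}=\sup_{\mathcal B}|\mu(\mathcal B)-\nu(\mathcal B)|$, and $\mathrm{KL}$ for relative entropy. Pinsker's inequality reads $\|\mu-\nu\|_{TV}^2\le\mathrm{KL}(\mu\|\nu)/2$.

For a stationary process, $\beta(n)$ is the total variation distance between the joint law of its parts at times $\le0$ and $\ge n$ and the product of their laws [1]. Equivalently, it is the expected distance between the conditional and unconditional laws of the later part. It is the increasing limit of the same quantity computed from finite pasts.

### Appendix 2: Technical lemmas

The first lemma is the contraction argument of [8], with explicit constants.

**Lemma 5.** *Let $\mathcal P$ be a Markov kernel, let $V\ge0$ satisfy $\mathcal PV\le V/8+1$, let $d$ be a measurable $[0,1]$-valued function of two states, and let $0<\alpha\le1$. Suppose that $\mathcal P(s,\cdot)$ and $\mathcal P(\tilde s,\cdot)$ have a coupling under which the mean of $d$ is*

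*(a) at most $d(s,\tilde s)/8$, whenever $d(s,\tilde s)<1$;*

*(b) at most $1-\alpha/4$, whenever $V(s)+V(\tilde s)\le8$.*

*If $u$ is measurable and $|u(s)-u(\tilde s)|\le d(s,\tilde s)$ for all pairs, then*
$$|\mathcal P^ju(s)-\mathcal P^ju(\tilde s)|\le e^{-j\alpha/32}\Big(1+\frac{V(s)+V(\tilde s)}{16}\Big)^{1/2}.$$

*Proof of Lemma 5:* Put $a=\alpha/16$, $\bar V=V(s)+V(\tilde s)$ and $\Delta=\{d(1+a\bar V)\}^{1/2}$. Let $d_1,\Delta_1$ be the values after one coupled step. By Cauchy–Schwarz,
$$(\mathbb E\Delta_1)^2\le(\mathbb Ed_1)(1+2a+a\bar V/8).$$
If $d<1$, the right side is at most $\Delta^2/4$. If $d=1$ and $\bar V\le8$, it is at most $(1-4a)(1+3a)\le1-a$. If $d=1$ and $\bar V>8$, any coupling makes it at most $1+3a\bar V/8\le(1-a)(1+a\bar V)$. In all cases $\mathbb E\Delta_1\le e^{-a/2}\Delta$. Since $d\le\Delta$, induction gives $|\mathcal P^ju(s)-\mathcal P^ju(\tilde s)|\le e^{-ja/2}\Delta(s,\tilde s)$. ∎

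**Lemma 6.** *Under B1, for all $s\in\mathcal S_1$, $k\ge1$ and $\mathbf z\in\mathbb R^{qk}$,*
$$f_s^k(\mathbf z)\ge e^{-q\Lambda/2}\,h_{-1/2}(s)\,f_o^k(\mathbf z).$$

*Proof of Lemma 6:* Work in the model frozen at $\mathbf z$. Write $x_0=\xi+\epsilon_0/\sqrt2$, where $\xi\sim N(m,Q)$ is independent of the noise and $Q=P-I/2$. The stacked observations equal $O\xi+Re$, where $e=(\epsilon_0,\dots,\epsilon_{k-1})$. The matrix $O$ has blocks $W'\Psi_i$, with $\Psi_0=I$ and $\Psi_i=A_{i-1}\cdots A_0$. The choice $\xi=0$ corresponds to the initial law $N(o)$, so $RR'$ is invertible.

Put $J=O'(RR')^{-1}O$, $g=O'(RR')^{-1}\mathbf z$ and $b=g+Q^{-1}m$. Gaussian integration gives
$$\frac{f_s^k(\mathbf z)}{f_o^k(\mathbf z)}=\mathbb E\,e^{g'\xi-\xi'J\xi/2}=\det(I+QJ)^{-1/2}\,h_{-1/2}(s)\,e^{b'(Q^{-1}+J)^{-1}b/2}.$$
The last factor is at least one and $Q\preceq\theta I$. It remains to prove $\det(I+\theta J)\le e^{q\Lambda}$.

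We use the identity $\xi'J\xi=\min\{|e|^2:O\xi+Re=0\}$. Fix $0\le j<k$ and a vector $\xi$ with $W'\Psi_i\xi=0$ for all $i<j$. The weights $a_0=1/(2v_j)$ and $a_i=\rho^{-2i}/v_j$, $1\le i\le j$, sum to one. Choose
$$\epsilon_0=-\sqrt2a_0\xi,\qquad \epsilon_i=-a_i\Sigma_{i-1}^{-1/2}\Psi_i\xi\quad(1\le i\le j),\qquad \epsilon_i=0\quad(i>j).$$
Then $x_i=(1-a_0-\dots-a_i)\Psi_i\xi$ for $i\le j$, and $x_i=0$ for $i\ge j$. All observations vanish, so
$$\xi'J\xi\le\Big(2a_0^2+\sum_{i=1}^ja_i^2\rho^{2i}\Big)|\xi|^2=|\xi|^2/v_j.$$
These vectors $\xi$ form a subspace of codimension at most $jq$. By the Courant–Fischer theorem, the $(jq+1)$-th largest eigenvalue of $J$, if it exists, is at most $1/v_j$. As $J$ has rank at most $kq$, we obtain $\det(I+\theta J)\le\prod_{j\ge0}(1+\theta/v_j)^q=e^{q\Lambda}$. ∎

**Lemma 7.** *Under B1, for $s\in\mathcal S$ and $L\ge1$,*
$$\mathbb E_s\,h_{-1/2}(s_L)\ge e^{-q\Lambda/2}\exp(-\rho^{2(L-1)}|m|^2).$$

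*Proof of Lemma 7:* For $v>0$, the mean of $e^{-|x|^2/(2v)}$ under $N(m,P)$ equals $\det(I+P/v)^{-1/2}h_v(m,P)$. Apply this before and after conditioning on $z_0$. Since $P^+$ is deterministic,
$$\mathbb E_sh_v(m^+,P^+)=h_v(s)\Big\{\frac{\det(vI+P^+)}{\det(vI+P)}\Big\}^{1/2}\ge(1+\theta/v)^{-q/2}h_v(s).$$
The inequality uses the rank and norm of $P-P^+$.

Suppose that $\rho^2v\le w+1$. Then, for every $z$,
$$A(z)(P^++vI)A(z)'\preceq A(z)P^+A(z)'+\Sigma(z)+wI.$$
The formula $m'Q^{-1}m=\sup_u(2u'm-u'Qu)$ now gives $h_w(s_1)\ge h_v(m^+,P^+)$.

Set $v_{-1}=-1/2$. We have $\rho^2v_j\le v_{j-1}+1$ for all $j\ge0$, and hence
$$\mathbb E_sh_{v_{j-1}}(s_1)\ge(1+\theta/v_j)^{-q/2}h_{v_j}(s).$$
Iterating backwards from time $L$, with $j=0,\dots,L-1$, yields $\mathbb E_sh_{-1/2}(s_L)\ge e^{-q\Lambda/2}h_{v_{L-1}}(s)$. The claim follows from $2v_{L-1}\ge\rho^{-2(L-1)}$. ∎

**Lemma 8.** *Under B1, let $s=(m,P)$ and $b=(m^b,P^b)$ belong to $\mathcal S$, with $P^b\preceq P$, and put $\delta=D(s,b)$. Let $b_k$ follow (2) from $b$, using the same $z_t$ as $s_k$. Then, for $k\ge1$,*
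$$\mathbb E_sD(s_k,b_k)\le He^{-k/(4\theta)}\delta,\qquad \|F_s-F_b\|_{TV}\le H\delta,\qquad \|N(s)-N(b)\|_{TV}\le\sqrt p\,\delta.$$

*Proof of Lemma 8:* Generate $x_0$ by drawing $\xi\sim N(m-m^b,Q)$, where $Q=P-P^b$, and then $x_0\sim N(m^b+\xi,P^b)$. Write $b_k=(m_k^b,P_k^b)$, with gain $G_k^b$. Given $\xi,z_0,\dots,z_{k-1}$, recursion (2) shows that
$$x_k\sim N(m_k^b+\Phi_k\xi,\,P_k^b),\qquad \Phi_k=\Gamma_{k-1}\cdots\Gamma_0,\qquad \Gamma_t=A(z_t)(I-G_t^bW'). \tag{4}$$
With $\eta=1-1/\theta$, we have $\Gamma_tP_t^b\Gamma_t'=P_{t+1}^b-\Sigma(z_t)\preceq\eta P_{t+1}^b$. Therefore $\|\Phi_k\|^2\le2\theta\eta^k$ on every path.

By (4), each $z_k$ is, given its past, a $q$-dimensional linear Gaussian observation of $\xi$. So $\xi$ given $z_0,\dots,z_{k-1}$ has a normal law $N(\hat\xi_k,Q_k)$, where $Q-Q_k$ is positive semidefinite of rank at most $qk$. It follows that
$$\mathbb E|\hat\xi_k|^2=|m-m^b|^2+\mathbb E\operatorname{tr}(Q-Q_k)\le(1+qk)\delta^2.$$
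Since $s_k=(m_k^b+\Phi_k\hat\xi_k,\;P_k^b+\Phi_kQ_k\Phi_k')$,
$$\mathbb E_sD(s_k,b_k)\le\sqrt{2\theta\eta^k}\,(\sqrt{1+qk}+1)\delta\le3\sqrt{2q\theta k}\,e^{-k/(2\theta)}\delta.$$
The first claim follows from $\sqrt k\,e^{-k/(4\theta)}\le\sqrt{2\theta/e}$.

Next, compare the joint law of $\xi$ and the $z$-path with the product of the law of $\xi$ and $F_b$. The chain rule and $W'P_k^bW\succeq I/2$ give
$$\mathrm{KL}(F_s\|F_b)\le\sum_{k\ge0}\mathbb E|W'\Phi_k\xi|^2\le\sum_{k\ge0}2\theta\eta^k(1+qk+q)\delta^2\le4q\theta^3\delta^2.$$
In the middle step we conditioned on $z_0,\dots,z_{k-1}$ and used that $W'\Phi_k$ has $q$ rows. Similarly, $\mathrm{KL}(N(s)\|N(b))\le\mathbb E|\xi|^2\le2p\delta^2$. Pinsker's inequality gives the other two claims. ∎

The last lemma bounds a projection of the noise whose direction is chosen after seeing the switching variables. Its change of measure is of the kind used in adaptive data analysis [5]. Here and in Sections A.3 and A.4, constants may depend on the parameters listed in Theorem 3.

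**Lemma 9.** *Under B2 and B3, start (1) from a deterministic state, and let $1\le i\le t$. Let $h$, with $|h|\le1$, be a measurable function of $\epsilon_1,\dots,\epsilon_{i-1}$ and $z_i,\dots,z_t$. Then, for $r\ge2$,*
$$\|h'\epsilon_i\|_r\le Cr^{1/\gamma}+C(t-i+1)^{1/\gamma}\Big(1+\max_{i\le j\le t}\|z_j\|_r\Big)^{1/2}.$$

*Proof of Lemma 9:* Put $\epsilon_i^\perp=(I-WW')\epsilon_i$. Since $\|W'\epsilon_i\|_r\le Cr^{1/\gamma}$, it suffices to bound $h'\epsilon_i^\perp$.

The inequality $U(y+Wv)\le U(y)+\nabla U(y)'Wv+\ell|v|^2/2$ implies
$$\int_{\mathbb R^q} e^{-U(y+Wv)}dv\ge e^{-U(y)}(2\pi/\ell)^{q/2}.$$
So the density of $W'\epsilon_i$ given $\epsilon_i^\perp$ is at most $\bar f=(\ell/2\pi)^{q/2}$. Each $z_j$ is a predictable translate of $W'\epsilon_j$. Hence, given $\epsilon_1,\dots,\epsilon_{i-1},\epsilon_i^\perp$, the vector $(z_i,\dots,z_t)$ has density at most $\bar f^{\,t-i+1}$.

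Let $f_0$ be the probability density on $\mathbb R^q$ proportional to $\exp(-|z|^{\gamma/2})$. Then
$$\mathbb E\Big[e^{|h'\epsilon_i^\perp/K_\epsilon|^\gamma}\prod_{j=i}^t\frac{f_0(z_j)}{\bar f}\Big]\le\int\mathbb E\,e^{|h(\mathbf z)'\epsilon_i^\perp/K_\epsilon|^\gamma}\prod_{j=i}^tf_0(z_j)\,d\mathbf z\le2,$$
because $h(\mathbf z)$ is independent of $\epsilon_i$ for fixed $\mathbf z$. Consequently
$$|h'\epsilon_i^\perp/K_\epsilon|^\gamma\le R+\sum_{j=i}^t(C+|z_j|^{\gamma/2}),\qquad\text{where }\mathbb Ee^R\le2.$$
Take $L^{r/\gamma}$ norms, using $\|R_+\|_{r/\gamma}\le Cr$ and $\||z_j|^{\gamma/2}\|_{r/\gamma}\le\|z_j\|_r^{\gamma/2}$. ∎

### Appendix 3: Proof of main results

#### A.1. Proof of Theorem 1

We apply Lemma 5 to the $2L$-step kernel of $s_t$ on $\mathcal S_1$, with
$$\alpha=e^{-q\Lambda},\quad L=\lceil4\theta\log(400H^3/\alpha)\rceil,\quad d=\min(1,48HD),\quad V(s)=\frac{|m|^2}{q\theta^2}.$$
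Put $T=64L/\alpha$. Since $\Lambda\ge\log(1+2\theta)$, we have $T\le Cq\theta\Lambda e^{q\Lambda}$.

*Drift.* From $\mathbb E|m_{t+1}|^2\le\rho^2(\mathbb E|m_t|^2+q\theta)$ we get
$$\mathbb E_sV(s_k)\le\rho^{2k}V(s)+1. \tag{5}$$
This gives the drift condition, as $\rho^{4L}\le1/8$.

*Condition (a).* Let $s,\tilde s\in\mathcal S_1$ with $\delta=D(s,\tilde s)\le1/2$. The state $b=(m,P-\delta^2I)$ lies in $\mathcal S$, and its covariance is below both $P$ and $\tilde P$. Also $D(s,b)=\delta$ and $D(\tilde s,b)\le2\delta$. Lemma 8 applied to both pairs gives
$$\|N(s)-N(\tilde s)\|_{TV}\le3\sqrt p\,D(s,\tilde s), \tag{6}$$
and this is trivially true for $\delta>1/2$ as well.

Now assume $d=d(s,\tilde s)<1$, so that $3H\delta=d/16$. Couple $F_s$ and $F_{\tilde s}$ maximally, and let $\mathcal A$ be the event that the two paths agree. On $\mathcal A$ they produce the same $b_k$. By Lemma 8,
$$\mathbb P(\mathcal A^c)\le d/16,\qquad \mathbb E[D(s_k,\tilde s_k);\mathcal A]\le e^{-k/(4\theta)}d/16. \tag{7}$$
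Hence $\mathbb E\,d(s_{2L},\tilde s_{2L})\le(1+48He^{-L/(2\theta)})d/16\le d/8$.

*Condition (b).* Let $V(s)\le8$, so that $|m|^2\le H^2/2$. By Lemmas 6 and 7, the block $(z_L,\dots,z_{2L-1})$ has density
$$\mathbb E_sf^L_{s_L}\ge\alpha\exp(-\rho^{2(L-1)}|m|^2)f_o^L\ge\frac\alpha2f_o^L.$$
The same holds for $\tilde s$ if $V(\tilde s)\le8$. We can therefore couple the two processes so that these blocks agree with probability at least $\alpha/2$.

Let $o_L$ be the result of running (2) from $o$ along the block. By (5), $\mathbb E_sD(s_L,o)\le3\sqrt q\,\theta+\sqrt\theta\le H$. Applying Lemma 8 conditionally at time $L$ gives $\mathbb E_sD(s_{2L},o_L)\le H^2e^{-L/(4\theta)}$, and likewise for $\tilde s$. When the blocks agree, so do the two values of $o_L$. Thus
$$\mathbb E\,d(s_{2L},\tilde s_{2L})\le1-\alpha/2+96H^3e^{-L/(4\theta)}\le1-\alpha/4.$$

*Convergence.* Let $n_0=\lfloor2\theta\log p\rfloor+1$. For all $s,\tilde s\in\mathcal S_1$, the laws $F_s$ and $F_{\tilde s}$ are within total variation $d(s,\tilde s)$, and so are the two laws of $x_{n_0}$. Indeed, this is trivial if $d=1$. Otherwise, (6) and (7) bound both distances by $(1+3\sqrt p\,e^{-n_0/(4\theta)})d/16\le d$.

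Lemma 5 therefore applies to $u(s)=\mathbb P_s(\mathcal B)$, for any event $\mathcal B$ determined by $(z_t)_{t\ge0}$ or by $(x_t)_{t\ge n_0}$. Take $j=\lfloor n/(2L)\rfloor$. The laws of $(z_t)_{t\ge n}$ under $\mathbb P_s$ and $\mathbb P_{\tilde s}$ then differ in total variation by at most
$$e^{1/32}e^{-n/T}\Big(1+\frac{V(s)+V(\tilde s)}{16}\Big)^{1/2}, \tag{8}$$
and the same bound holds for $(x_t)_{t\ge n+n_0}$.

Start from $s=(0,I)$. Then $\mathbb E V(s_k)\le1$ for all $k$. Averaging (8) over $\tilde s=s_k$ shows that the laws of $x_n$ form a Cauchy sequence in total variation. Their limit $\pi$ is invariant. From any point $x_0$, the law of $x_1$ is $N(\tilde s)$ for some $\tilde s\in\mathcal S_1$. So (8) gives convergence to $\pi$ from every point, hence from every initial law, and $\pi$ is unique.

*Mixing coefficients.* Under $\mathbb P_{(0,I)}$, average (8) over two independent copies of $s_k$. The β-coefficient between $(z_t)_{t<k}$ and $(z_t)_{t\ge k+n}$ is then at most $e^{1/32}\sqrt{9/8}\,e^{-n/T}$. Restrict the past to its last $r$ values, let $k\to\infty$, and then let $r\to\infty$. This bounds $\beta_z(n+1)$, and the stated inequality follows since $T\ge64$.

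The recursion $\mathbb E|x_{t+1}|^2\le\rho^2\mathbb E|x_t|^2+\kappa p$ gives $\int|x|^2d\pi\le p\theta$. So for $x_0\sim\pi$, the state $s=(A(z_0)x_0,\Sigma(z_0))$ satisfies $\mathbb EV(s)\le p$. By (5), the mean of $V$ is at most $2$ after $k_1=\lceil\theta\log p\rceil$ further steps. Averaging (8) over two independent copies yields
$$\beta_x(1+k_1+n_0+n)\le e^{1/32}\sqrt{5/4}\,e^{-n/T}\qquad(n\ge0).$$
Since $1+k_1+n_0\le3\theta\log p+3$, the stated bound follows. At smaller lags that bound exceeds one.

*The constant $\Lambda$.* For $j\ge1$ we have $\theta/v_j\le\kappa\rho^{2j}/(1-\rho^{2j})$. Using $1+\kappa y\le(1+y)^\kappa$ and $1-\rho^{2i}\ge i\rho^{2i}/\tau$,
$$\sum_{j\ge1}\log\Big(1+\frac\theta{v_j}\Big)\le-\kappa\sum_{j\ge1}\log(1-\rho^{2j})=\kappa\sum_{i\ge1}\frac{\rho^{2i}}{i(1-\rho^{2i})}\le\frac{\pi^2\theta}{6}.$$
The term $j=0$ equals $\log(1+2\theta)$. ∎

#### A.2. Proof of Theorem 2

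*Reduction to one dimension.* In model (3), put $g_{t,i}=u_t^{(i,k_0)}/\sigma$ and $Y_t=\lambda y_t$, so that $z_{t,i}=g_{t,i}+Y_t$. For stationary delay lines,
$$u_t^{(i,k_0)}=\sum_{j=0}^{k_0-1}\rho^j\epsilon_{t-j}^{(i,k_0-j)}.$$
Different pairs $(t,i)$ use disjoint noise variables, so the $g_{t,i}$ are i.i.d. standard normal. If the delay lines start in stationarity and $y_0=0$, then $Y_k$ is independent of $(g_t,\epsilon^{(0)}_{t+1})_{t\ge k}$. By the convergence in Theorem 1, the stationary process has the same property. Moreover,
$$Y_{t+1}=\rho^2Y_t+\frac1{\varphi(1)q\tau}\sum_{i=1}^qg_{t,i}I(|g_{t,i}+Y_t|>1)+\lambda\epsilon^{(0)}_{t+1}.$$
For standard normal $g$, we have $\mathbb E[gI(|g+Y|>1)]=\varphi(1-Y)-\varphi(1+Y)$. Therefore
$$Y_{t+1}=\rho^2Y_t+(1-\rho^2)\psi(Y_t)+\xi_t,\qquad \psi(Y)=2e^{-Y^2/2}\sinh Y, \tag{9}$$
where the $\xi_t$ are martingale differences.

Since $\tau/2\le\sigma^2\le\tau$, the number $\lambda^2$ is of order $1/(q\tau^2)$. The $q$ summands above are conditionally independent and bounded in absolute value by $|g_{t,i}|$. So $\xi_t$ is conditionally sub-Gaussian with variance proxy $C/(q\tau^2)$, and its conditional variance is at least $\lambda^2$. In particular, $N_t=\sum_{0\le j<t}\rho^{2(t-1-j)}\xi_j$ satisfies
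$$\mathbb P(|N_t|>1/10)\le2e^{-c_1q\tau} \tag{10}$$
for a universal $c_1\in(0,1]$.

The function $\psi$ is odd and $|\psi|\le\sqrt e$. For $Y\ge0$ we have $\psi(Y)\ge2Ye^{-Y^2/2}$. Hence $\psi(Y)\ge Y$ on $[0,1]$, and $\psi\ge1/2$ on $[2/5,2]$.

Starting from $Y_0=0$, equation (9) gives $|Y_t|\le\sqrt e+|N_t|$. Letting $t\to\infty$ shows that, in stationarity, $\mathbb P(|Y_0|>7/4)\le2e^{-c_1q\tau}$. From now on the process is stationary and $n=\lfloor e^{c_1q\tau/2}\rfloor$.

*Leaving the origin.* Let $S=\min\{t\ge0:|Y_t|\ge1\}$. For $t<S$, the conditional mean of $Y_{t+1}$ has absolute value between $|Y_t|$ and $\sqrt e$. The conditional mean of $Y_{t+1}^2$ is thus at least $Y_t^2+\lambda^2$. By optional stopping,
$$\lambda^2\,\mathbb E(S\wedge n)\le\mathbb E[Y_{S\wedge n}^2;S\ge1]\le2e+2\,\mathbb E\max_{t<n}\xi_t^2\le2e+\frac{C\log(2n)}{q\tau^2}\le C.$$
Hence $\mathbb P(S>n)\le Cq\tau^2/n$. Together with (10), this shows that the event
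$$\mathcal E=\Big\{|Y_0|\le7/4,\ S\le n,\ \max_{t\le4n}|N_t|\le1/10\Big\}$$
has probability tending to one as $q\tau\to\infty$.

*Keeping the sign.* Put $\bar Y_t=Y_t-N_t$, so that $\bar Y_{t+1}=\rho^2\bar Y_t+(1-\rho^2)\psi(Y_t)$. On $\mathcal E$ we have $|\bar Y_t|\le7/4$ for all $t$, and $|\bar Y_S|\ge9/10$. If $t\le4n$ and $\bar Y_t\in[1/2,7/4]$, then $Y_t\in[2/5,2]$, and so $\bar Y_{t+1}\in[1/2,7/4]$. The same holds with signs reversed. On $\mathcal E$, therefore, $Y_t$ has constant sign and $|Y_t|\ge2/5$ for $n\le t\le4n$.

Consider the averages of $z_{t,1}=g_{t,1}+Y_t$ over $(n,2n]$ and over $(3n,4n]$. The corresponding averages of $g_{t,1}$ have variance $1/n$. So the two averages of $z_{t,1}$ have the same sign with probability tending to one. The model is invariant under $x\mapsto-x$, so each sign is symmetric. Under the product of the marginal laws, the signs agree with probability $1/2$. Thus $\beta_z(n)>1/4$ once $q\tau$ exceeds a universal constant. Since $t_z\ge1$ always, we conclude that $t_z\ge ce^{cq\tau}$.

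*The logarithmic term.* This effect was observed in [10], and we give a short argument. Take $A\equiv\rho I$. The statistic $x_0'x_n/\tau$ has mean $p\rho^n$ and variance at most $2p$. Under the product law it has mean zero and variance $p$. Chebyshev's inequality gives $\beta_x(n)\ge1-12/(p\rho^{2n})$. Since $\rho^2\ge e^{-2/\tau}$ for $\rho\ge1/2$, we obtain $t_x\ge(\tau/2)\log(p/16)$.

This is at least $(\tau/4)\log p$ for $p\ge256$. For $p<256$, the quantity $\tau\log p$ is bounded because $\tau<p$. Taking the slower of the two models proves the lower bound on $\sup t_x$. The upper bound is Theorem 1. ∎

#### A.3. Proof of Theorem 3

*Moments.* Let $\epsilon_i^\circ=(\epsilon_i',0,\dots,0)'$ and $\Psi_{t,i}=B(\zeta_t)\cdots B(\zeta_{i+1})$. From $X_0=x$,
$$X_t=\Psi_{t,0}x+\sum_{i=1}^t\Psi_{t,i}\epsilon_i^\circ. \tag{11}$$
Fix $r\ge2$ and put $S_t=\sup_{|u|=1}\|u'X_t\|_r$, which is finite. We have $\|z_j\|_r\le qS_j$. By B3 and Lemma 9,
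$$S_t\le M\rho^t|x|+Cr^{1/\gamma}+C\sum_{i=1}^t\rho^{t-i}(t-i+1)^{1/\gamma}\max_{i\le j\le t}S_j^{1/2}.$$
Let $\omega_t=r^{1/\gamma}+\rho^t|x|\ge1$, and let $R$ be the maximum of $S_t/\omega_t$ over any finite horizon. For $i\le j\le t$ we have $\omega_j\le\rho^{-(t-i)}\omega_t$, and so $S_j^{1/2}\le R^{1/2}\rho^{-(t-i)/2}\omega_t$. It follows that $R\le C+CR^{1/2}$. Hence, for all $t$,
$$\sup_{|u|=1}\|u'X_t\|_r\le C(r^{1/\gamma}+\rho^t|x|). \tag{12}$$

*Drift.* Equation (11) also gives $\mathbb E|X_t|\le M\rho^t|x|+C_1\sqrt p$. Put $V(x)=|x|/(C_1\sqrt p)$. Take $n=\lceil C_2\log(2p)\rceil$, with $C_2$ so large that
$$n>K,\qquad M\rho^{2n}\le1/8,\qquad 8C_1\sqrt p\,\rho^n\le1,\qquad p\rho^{2(n-K)}n^{2/\gamma}\le1.$$
The $2n$-step kernel $\mathcal P$ of $X_t$ then satisfies $\mathcal PV\le V/8+1$.

*An entropy bound.* Let $\nu$ be the law of $X_n$ when $X_0=0$. We claim that
$$\mathrm{KL}(\nu\,\|\,\mathcal P(x,\cdot))\le C_3\qquad\text{whenever }V(x)\le8. \tag{13}$$
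Run a chain $\tilde X_t$ from $\tilde X_{-n}=x$ up to time $0$, using $\epsilon_{-n+1},\dots,\epsilon_0$. Independently, run $X_t$ from $X_0=0$, using $\epsilon_1,\dots,\epsilon_n$. Define $\tilde z_t=z_t$ for $t\ge1$, and form $\tilde\zeta_t$ and $\tilde\Psi_{t,i}$ from the sequence $\tilde z$. Let
$$\bar X_0=\tilde X_0,\qquad \bar X_t=B(\tilde\zeta_t)\bar X_{t-1}+\epsilon_t^\circ.$$
Since $\tilde\zeta_t=\zeta_t$ for $t>K$,
$$X_t-\bar X_t=-\tilde\Psi_{t,-n}x-\sum_{-n<i\le0}\tilde\Psi_{t,i}\epsilon_i^\circ+\sum_{1\le i<\min(K,t)}(\Psi_{t,i}-\tilde\Psi_{t,i})\epsilon_i^\circ.$$
In particular, the first block $e_t=x_t-\bar x_t$ is determined by the noise before time $t$.

Project this identity on a unit vector, and recall that $\rho^n|x|\le1$. The first term is at most $M\rho^t$. For $i\le0$, condition on $\epsilon_1,\dots,\epsilon_n$ and apply Lemma 9 and (12) to $\tilde X$ on the window $[i,0]$. The $L^2$ norm of the $i$-th term is at most
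$$C\rho^{t-i}(1-i)^{1/\gamma}(1+\rho^{n+i}|x|)^{1/2}\le C\rho^{t+|i|/2}(1+|i|)^{1/\gamma}.$$
For $1\le i<K$, condition on the noise up to time $0$ and apply the same results to $X$. This gives $C\rho^tt^{1/\gamma}$. Summing, we obtain $\|u'e_t\|_2\le C\rho^tt^{1/\gamma}$ for every unit $u$.

Define the corrections
$$a_t=0\quad(t\le0),\qquad a_t=WW'e_t\quad(1\le t\le n-K),\qquad a_t=e_t\quad(n-K<t\le n).$$
By the choice of $n$, we have $\sum_t\mathbb E|a_t|^2\le C$. Put $\tilde x_t=\bar x_t+a_t$ for $t\ge1$. Then $W'\tilde x_t=z_t=\tilde z_t$ and $\tilde X_n=X_n$. Also
$$\tilde x_t=\sum_{k=1}^KA^{(k)}(\tilde\zeta_t)\tilde x_{t-k}+\epsilon_t+b_t,\qquad b_t=a_t-\sum_{k=1}^KA^{(k)}(\tilde\zeta_t)a_{t-k}.$$
So $\tilde x$ follows (1) with predictable noise shifts $b_t$. Since $\|A^{(k)}\|\le M$, these satisfy $\sum_t\mathbb E|b_t|^2\le C$.

The vector $\nabla U(\epsilon_t)$ is integrable and has mean zero. For fixed $b$, the relative entropy of $\epsilon_t+b$ with respect to $\epsilon_t$ is therefore
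$$\mathbb E[U(\epsilon_t+b)-U(\epsilon_t)]\le\ell|b|^2/2.$$
By the chain rule and convexity, the path $\tilde x$ has relative entropy at most $(\ell/2)\sum_t\mathbb E|b_t|^2$ with respect to the unshifted chain from $x$. Passing to the final state proves (13).

*Conclusion.* Put $\alpha=e^{-4(C_3+1)}$. If $\mathrm{KL}(\nu\|\mu)\le C_3$, the positive part of $\log(d\nu/d\mu)$ has $\nu$-mean at most $C_3+1$. By Markov's inequality, $\mu\ge\alpha\nu$ on a set of $\nu$-measure at least $3/4$. Any two laws $\mathcal P(x,\cdot)$ in (13) thus have overlap at least $\alpha/2$.

Lemma 5 with $d(x,\tilde x)=I(x\ne\tilde x)$ now gives
$$\|\mathcal P^j(x,\cdot)-\mathcal P^j(\tilde x,\cdot)\|_{TV}\le e^{-j\alpha/32}\Big(1+\frac{V(x)+V(\tilde x)}{16}\Big)^{1/2}.$$
From $X_0=0$ we have $\mathbb EV(X_t)\le1$ for all $t$. As in Section A.1, the chain converges in total variation to a unique invariant law $\pi$, and $\int V\,d\pi\le1$. Integrating the last display against $\pi\otimes\pi$ gives $\beta_X(k)\le2e^{-k\alpha/(64n)}$. The moment bound follows from (12) with $x=0$, by truncation and passage to the limit. ∎

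#### A.4. Proof of Corollary 4

Truncate the factors $X_{t-1,i}$ at $\pm b$, where $b=C\{\log(np)\}^{1/\gamma}$. By Theorem 3, this leaves the sample unchanged with probability at least $1-1/n$, and changes each expectation by at most $1/n$.

Choose $g=\lceil C\log^2(np)\rceil$ so that $n\beta_X(g)\le1/n$. If $g>n$, the claim is immediate after truncation. Otherwise, split the times into residue classes modulo $g$. The states in a class of size $n_a$ are within total variation $n_a\beta_X(g)$ of an i.i.d. sample, and these errors sum to at most $1/n$.

For an i.i.d. sample, symmetrization and the maximal inequality for Rademacher partial sums bound the mean supremum over $r$ of the centered sum by $Cb^2\sqrt{n_a}$. The bounded differences inequality and a union bound then give $Cb^2\sqrt{n_a\log(np)}$ for all classes and all $(i,j)$, outside an event of probability $1/n$. Summing over the classes and dividing by $n$ gives $Cb^2\sqrt{g\log(np)/n}$. ∎
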